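\documentclass[12pt,letterpaper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}^*}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}

\title{Renegotiation-Proofness When the Truth\\ Need Not Come Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An Expert advises a Decision-Maker repeatedly, the two can renegotiate between periods, and the states on which she reports may never become public. We characterize the weakly renegotiation-proof (WRP) perfect public equilibrium payoffs of patient players, up to a boundary of measure zero, in this game and in every repeated game with public monitoring and bounded payoffs. We impose no identifiability condition, but we assume a public randomization device whose outcome is seen before the players renegotiate. With two players, the refinement requires a punishment for each player that benefits her opponent, in which she is motivated by rewards alone and he by sanctions alone. With $n\ge3$ players, it eliminates no interior point of the limit equilibrium payoff set, even if any coalition of more than $\lceil n/2\rceil$ players can force a renegotiation. In the uniform-quadratic Crawford--Sobel model with bias $0<b\le1/9$ and states that are never revealed, every WRP equilibrium is inefficient. As $b\to0$, the Decision-Maker's smallest loss is asymptotic to $b^{3/2}/3$, and capped delegation achieves this. These two results hold with or without the device.
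\end{abstract}

\section{Introduction}

A minister who follows an official's advice often never learns whether the advice was honest. The project that was turned down is not built, and the one that was approved succeeds or fails for many reasons. A long relationship can still support honest advice, because the minister can make his future decisions depend on what he is told today. The official then pays for an extravagant claim with a loss of future influence. But two people who talk every day can also talk about their arrangement, and they will not carry out a plan that both would like to replace.

Kivinen and Kuzmics (2025) bring this concern to repeated cheap talk. They use the weak renegotiation-proofness (WRP) of Farrell and Maskin (1989), which requires that no continuation of an equilibrium Pareto dominate another. Under mild conditions on preferences, they show that the refinement keeps the Receiver away from his first best. In three applications they find efficient compromises that survive it. These compromises are built on the premise that lies are eventually exposed. Even then, when the players see realized choices but not mixed strategies, their general sufficient condition delivers only an approximate form of WRP.

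The obstacle lies in the theory of repeated games. The Farrell--Maskin characterization is for two players who observe each other's mixed actions, and to our knowledge it has had no general counterpart under imperfect monitoring. In this paper we provide one, for any number of players and any public signal. We assume that the signal is accompanied by a public random draw, and that renegotiation takes place after both have been seen.

Our main result (Theorem \ref{thm:main}) starts from the set $\Q$ by which Fudenberg and Levine (1994) describe the perfect public equilibrium payoffs of patient players. With two players, renegotiation adds one condition for each of them. There must be a stage game profile that holds her below the target payoff and keeps her opponent above it, when her incentives come only from rewards and his come only from sanctions. The rewards and sanctions count toward the two payoffs. With three or more players, renegotiation adds no condition at all. In both cases the conditions are necessary at every discount factor, and every interior point of the set that they define is a WRP payoff for patient players.

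The difficulty is in the second claim. With noisy signals, continuation payoffs must move on the equilibrium path, sometimes in the same direction for everybody. The usual constructions let them range over a ball, and a ball is full of Pareto ranked pairs. We replace the ball by a polytope whose edges have very different lengths. No two of its vertices are Pareto ranked, yet lotteries over them provide nearly the same incentives as the ball. With two players such a polytope must have two sharp corners, and these produce the two extra conditions. With more players it needs no sharp corner.

We then return to the three kinds of game studied by Kivinen and Kuzmics. First, in their binary game, once mixed strategies are unobservable, every WRP equilibrium gives the Receiver exactly what he would get without advice. This is so even if the state is revealed after every period.

Second, in the uniform-quadratic model of Crawford and Sobel (1982) with bias $0<b\le1/9$ and states that are never revealed, all WRP payoffs are bounded away from the Pareto frontier (Theorem \ref{thm:cs}). For small $b$, the Receiver's smallest loss is about $b^{3/2}/3$, and he achieves this by following the Sender's wishes up to a cap. The inefficiency needs both frictions. Patient players can approach efficiency if they cannot renegotiate, and also if the state is audited with any positive probability.

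Third, in finite games in which the Sender's preferences do not depend on the state, our characterization takes a closed form. It is the same whatever the Receiver learns about past states.

Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the characterization. Section \ref{sec:app} contains the applications. Section \ref{sec:disc} discusses approximate renegotiation-proofness and third parties, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\subsection{Related literature}

Weak renegotiation-proofness is due to Farrell and Maskin (1989) and, as internal consistency, to Bernheim and Ray (1989). G\"unther, Kuzmics, and Salomon (2019) repair a step in the Farrell--Maskin sufficiency proof. Evans and Maskin (1989) show that generic finite two-player games with perfect monitoring have efficient WRP equilibria when players are patient. Kivinen and Kuzmics (2025) extend the Farrell--Maskin necessary conditions to infinite games and note that they remain necessary under weaker monitoring. Our necessity argument, like theirs, examines a player's worst continuation payoff. It yields stronger conditions because it keeps track of the cost of incentives there.

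For imperfect monitoring, the closest work that we know concerns the Green--Porter oligopoly. Van Damme (1989) argued that only static play is WRP in that model. Chen (1995) showed that this need not be so, although monopoly profits are out of reach. Pearce (1987) and Abreu, Pearce, and Stacchetti (1993) study a different notion of renegotiation-proofness. Baliga and Evans (2000) and Goldl\"ucke and Kranz (2013) allow side payments between two perfectly monitored players. For more than two players, Farrell (2000) and Aramend\'ia, Larrea, and Ruiz (2005) study oligopolies under additional restrictions on punishments.

We take the recursive method, and the idea of using only extreme continuation payoffs, from Abreu, Pearce, and Stacchetti (1990). The set $\Q$ and the compactness argument over directions come from Fudenberg and Levine (1994) and Fudenberg, Levine, and Maskin (1994). What we add is a way of choosing the extreme points so that no two are Pareto ranked.

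Renault, Solan, and Vieille (2013), Margaria and Smolin (2018), and Meng (2021) study repeated communication without renegotiation. So do Kuvalekar, Lipnowski, and Ramos (2022) and Jain (2026), in whose models the Sender does not see the Receiver's actions. In ours she does. When states are never revealed, our Sender punishment is a contract with limited liability, as in Krishna and Morgan (2008), and our Receiver punishment allows the Sender to burn money, as in Austen-Smith and Banks (2000). Capped delegation goes back to Holmstr\"om (1984). Our bound in the quadratic model uses a Lagrangian argument in the spirit of Amador and Bagwell (2013), with three regions suggested by the Krishna--Morgan contract.

\section{Model}\label{sec:model}

We describe a general game with public monitoring and explain how cheap talk fits into it.

\subsection{The Stage Game}

There are $n\ge2$ players. Player $i$ chooses a stage strategy $\alpha_i$ from a measurable space that already includes any private randomization available to her. A profile $\alpha$ yields expected payoffs $g(\alpha)\in\R^n$, where $g$ is bounded and measurable. It also generates a public signal $y$ in a measurable space $Y$, according to a probability kernel $\pi(\cdot\mid\alpha)$. We write $\E_\alpha$ for the expectation over $y$.

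In a \emph{cheap talk game}, the players are a Sender (she) and a Receiver (he). The state space $\Theta$ and the action space $A$ are compact metric spaces, and the message space is $M=\Theta$. The Sender privately observes a state $\theta$ drawn from a common prior and sends a message $m$. The Receiver then takes an action $a$. The utilities $u_S(a,\theta)$ and $u_R(a,\theta)$ are continuous. Stage strategies are kernels $\sigma:\Theta\to\Delta(M)$ and $\rho:M\to\Delta(A)$, and $g(\sigma,\rho)$ is the pair of ex ante expected utilities. We write $\F$ for the closed convex hull of these pairs.

The public signal is $y=(m,a,z)$, where the \emph{feedback} $z$ is drawn from a kernel $\varphi(\cdot\mid\theta,a)$. The players observe neither each other's strategies nor realized utilities. There is \emph{no feedback} if $z$ is constant, and \emph{full feedback} if $z=\theta$. There are \emph{audits} if $z=\theta$ with some fixed positive probability and $z$ is blank otherwise. Full feedback is the monitoring structure of Kivinen and Kuzmics (2025, Appendix B).

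\subsection{The Repeated Game}

The stage game is played in periods $t=0,1,2,\dots$, and payoffs are discounted averages with a common discount factor $\delta\in(0,1)$. In a cheap talk game, states are independent across periods. At the end of each period, the players see $y$ together with an independent draw $\omega$ from the uniform distribution on $[0,1]$. We call the source of $\omega$ the \emph{device}.

A public history is a finite sequence of pairs $(y,\omega)$. A public strategy is a measurable map from public histories to stage strategies. A \emph{perfect public equilibrium} (PPE) is a profile of public strategies that induces a Nash equilibrium after every public history. Its \emph{continuation payoffs} are the payoff profiles of these induced equilibria, including the one at the empty history.

\begin{definition}
A PPE is \emph{weakly renegotiation-proof} (WRP) if it has no two continuation payoffs $w,w'$ with $w_i>w_i'$ for every player $i$.
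\end{definition}

This is the Farrell--Maskin definition, applied to the game with public signal $(y,\omega)$. It compares the agreements that can be in force at the start of a period. An average of such agreements over $\omega$ is not itself a continuation payoff. Since the players may ignore the device, all our necessary conditions also hold without it.

\subsection{Incentive Schemes}

It is convenient to think of changes in continuation payoffs as transfers. A \emph{scheme} is a pair $(\alpha,x)$, with $x:Y\to\R^n$ bounded and measurable, such that
\begin{equation}\label{eq:ic}
g_i(\alpha)+\E_\alpha x_i\ \ge\ g_i(\alpha_i',\alpha_{-i})+\E_{(\alpha_i',\alpha_{-i})}x_i\qquad\text{for all }\alpha_i'
\end{equation}
and for every player $i$. Its \emph{value} is $g(\alpha)+\E_\alpha x$. Adding a constant vector to $x$ gives another scheme.

For a closed convex cone $C\subseteq\R^n$, let $V(C)$ be the closure of the set of values of schemes with $x(y)\in C$ for all $y$. Note that $V(C)+C=V(C)$. The following lemma is the source of all our necessary conditions.

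\begin{lemma}\label{lem:cone}
Let $W$ be the set of continuation payoffs of a PPE, and let $C$ be a closed convex cone. If $W\subseteq c+C$ for some $c$ in the closure of $W$, then $W\subseteq V(C)$.
\end{lemma}

\begin{proof}
Take a history with continuation payoff $u$. Let $\alpha$ be the profile played there, and let $w(y,\omega)$ be the next continuation payoff. Put
\[
x(y)=\frac{\delta}{1-\delta}\int_0^1\big(w(y,\omega)-c\big)\,d\omega\in C.
\]
No one-period deviation is profitable, so $(\alpha,x)$ is a scheme. Since $u=(1-\delta)g(\alpha)+\delta\E w$, its value is $c+(u-c)/(1-\delta)$. Letting $u\to c$ gives $c\in V(C)$. Hence $c+C\subseteq V(C)$.
\end{proof}

Let $\Sph$ be the unit sphere of $\R^n$. For $\lambda\in\Sph$ put $H_\lambda=\{\xi\in\R^n:\lambda\cdot\xi\le0\}$, and define
\[
\Q=\bigcap_{\lambda\in\Sph}V(H_\lambda).
\]
Each $V(H_\lambda)$ is a closed half-space, all of $\R^n$, or empty, so $\Q$ is closed and convex. Lemma \ref{lem:cone}, with $c$ a maximizer of $\lambda\cdot w$ on the closure of $W$, shows that every PPE payoff lies in $\Q$. Fudenberg and Levine (1994) show that in finite games the PPE payoff set converges to $\Q$ as $\delta\to1$, provided that $\Q$ has nonempty interior.

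\section{Main Result}\label{sec:main}

With two players $i\ne j$, let $C_i=\{\xi\in\R^2:\xi_i\ge0\ge\xi_j\}$. Transfers in $C_i$ can only reward player $i$ and can only sanction player $j$. Define
\[
\W=\begin{cases}\Q\cap V(C_1)\cap V(C_2)&\text{if }n=2,\\[2pt] \Q&\text{if }n\ge3.\end{cases}
\]
Call a vector \emph{balanced} if none of its coordinates is zero and the numbers of its positive and negative coordinates differ by at most one.

\begin{theorem}\label{thm:main}
Consider any repeated game of Section \ref{sec:model}, with the device.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$, every WRP equilibrium payoff lies in $\W$.
\item[(ii)] For every $v\in\inte\W$ and $\epsilon>0$ there is a $\bar\delta<1$ such that, for all $\delta\in(\bar\delta,1)$, $v$ is the payoff of a WRP equilibrium. This equilibrium has finitely many continuation payoffs. They all lie within $\epsilon$ of $v$, and any two distinct ones differ by a balanced vector.
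\end{enumerate}
\end{theorem}

Part (i) follows from Lemma \ref{lem:cone}. We have seen that PPE payoffs lie in $\Q$. For $n=2$, let $\overline W$ be the closure of the set of continuation payoffs of a WRP equilibrium. It is compact and contains no strictly ranked pair. Among its points that are worst for player $i$, let $c$ be the best for player $j$. Every $w\in\overline W$ has $w_i\ge c_i$. It also has $w_j\le c_j$, by the choice of $c$ if $w_i=c_i$ and by renegotiation-proofness if $w_i>c_i$. Thus $\overline W\subseteq c+C_i$, and the lemma applies.

Part (ii) is proved in the Appendix, and we sketch the idea here. The players keep $N$ public switches. Turning on switch $k$ changes continuation payoffs by $\ell_kd_k$, where $d_k$ is balanced and each length $\ell_k$ is far smaller than the one before. The difference between two settings is then essentially determined by the first switch on which they disagree, so it is balanced. Incentives are provided by flipping switches with small probabilities that depend on the signal. The transfers available at a setting therefore form a cone, which depends on the directions $d_k$ but not on their lengths. If $n\ge3$ and there are enough directions, each such cone contains nearly a half-space. If $n=2$, there are also settings at which it is only nearly $C_1$ or $C_2$.

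For $n\ge3$, the theorem turns any folk theorem for PPE into one for WRP equilibria, on the interior of the payoff set. For example, in a finite game with observed actions, every interior point of the feasible and individually rational set is a PPE payoff for patient players (Fudenberg and Maskin 1986), and so it is a WRP payoff. Nor does the conclusion rest on unanimity. A move from one continuation payoff to another strictly hurts at least $\lfloor n/2\rfloor$ players, so no coalition of more than $\lceil n/2\rceil$ players would agree to it.

\begin{remark}[The two-player conditions]
Let $\overline g_i(\alpha)$ be the infimum of $g_i(\alpha)+\E_\alpha x_i$ over bounded $x_i\ge0$ satisfying \eqref{eq:ic}. Let $\underline g_i(\alpha)$ be the supremum over bounded $x_i\le0$ satisfying \eqref{eq:ic}. The constraints on $x_1$ and $x_2$ are separate, so $V(C_i)$ is the closure of the set of $v$ for which some profile $\alpha^i$ satisfies
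\[
\overline g_i(\alpha^i)<v_i\qquad\text{and}\qquad\underline g_j(\alpha^i)>v_j.
\]
In a finite game, each of these two numbers is the value of a linear program. If the signal reveals the mixed strategies, then $\overline g_i$ is the best response payoff and $\underline g_j=g_j$, which gives the Farrell--Maskin inequalities. Under imperfect monitoring the punished player may earn an additional rent, and the punisher may bear sanctions although he conforms.
\end{remark}

\begin{remark}[The boundary]
The theorem does not decide points on the boundary of $\W$. In particular, it does not deliver exact efficiency, and part (ii) is empty if $\W$ has no interior. The boundary has Lebesgue measure zero, because $\Q$ is convex and each line in the direction $(1,-1)$ meets the boundary of $V(C_i)$ at most once.
\end{remark}

\begin{remark}[The device]
Suppose that there are finitely many pure actions and that each pure profile induces an atomless distribution of signals. By Dvoretzky, Wald, and Wolfowitz (1951), a random map from $Y$ to a finite set can then be replaced by a deterministic map with the same distribution under every profile. Applying this to the transitions between settings shows that Theorem \ref{thm:main} holds in such games without the device. Players who can talk can also generate the draw themselves. At the moment the signal appears, two of them simultaneously announce uniformly drawn numbers, and $\omega$ is the sum modulo one. Neither can alter its distribution alone.
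\end{remark}

The following example shows that, with finitely many signals, some source of public randomness is needed for part (ii).

\begin{example}\label{ex:partner}
Each of two partners works, at cost $2/3$, or shirks. Their project succeeds with probability equal to half the number of workers, and success pays $1$ to each. Only the outcome is public. Working is a best response exactly when success raises one's transfer by at least $1/3$.

Shirking by both, without transfers, has value $(0,0)$. Work by both, with a sanction of $1/3$ each after failure, has value $(1/3,1/3)$. Work by player 1 alone, with a reward of $1/3$ to her after success, has value $(0,1/2)$, and symmetrically for player 2. These four schemes show that $\W\supseteq[0,1/3]^2$. With the device, $(1/4,1/4)$ is therefore a WRP payoff for patient players.

Without the device, if both partners work with positive probability, then the continuation after success strictly dominates the one after failure. In a WRP equilibrium, some partner thus shirks for sure at each history, and $v_1+v_2\le1/3$.
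\end{example}

\section{Applications}\label{sec:app}

In a cheap talk game we write $C_S$ and $C_R$ for the two cones. Thus $V(C_S)$ is the set of payoffs for which the Sender can be punished, and $V(C_R)$ is the set for which the Receiver can. Call $(\sigma,\rho)$ \emph{implementable} if some bounded transfer $x_S$ makes $\sigma$ a best response to $\rho$. Let $\F^*$ be the closed convex hull of the payoffs $g(\sigma,\rho)$ of implementable profiles. The next lemma, proved in the Appendix, removes the need to compute $\Q$.

\begin{lemma}\label{lem:talk}
In every cheap talk game:
\begin{enumerate}
\item[(i)] $\F^*\subseteq V(H_\lambda)$ whenever $\lambda_S\lambda_R\ne0$;
\item[(ii)] $\W=\F^*\cap V(C_S)\cap V(C_R)$;
\item[(iii)] $\W$ is the same under audits, however rare, as under full feedback.
\end{enumerate}
\end{lemma}

\subsection{A Binary Game}

Let $\Theta=A=\{0,1\}$, and let $p\in(0,1)$ be the probability of state $0$. The Sender's utility is $a$. The Receiver gets $1$ if $a=\theta$ and $0$ otherwise, so without advice he gets $\max\{p,1-p\}$.

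When mixed strategies are observed, Kivinen and Kuzmics (2025, Proposition 1) find efficient WRP equilibria that give the Receiver anything strictly between this amount and $1-p(1-p)/(2-p)$. They punish the Sender by having the Receiver disregard her advice at random, and they point out that this construction is vulnerable when only realized actions are seen. It turns out that nothing can replace it.

\begin{proposition}\label{prop:binary}
In the binary game with unobservable mixed strategies, for any feedback and any $\delta$, every WRP equilibrium gives the Receiver exactly $\max\{p,1-p\}$.
\end{proposition}

\begin{proof}
Consider a scheme with $x_S\ge0\ge x_R$. If some message leads to action $1$ for sure, then the Sender's value is at least $1$. Otherwise, action $0$ has positive probability after every message. Always playing $0$ is then a best response, and the Receiver's value is at most $p$. By Theorem \ref{thm:main}(i), a WRP payoff therefore has $v_S\ge1$ or $v_R\le p$. In the first case action $1$ is always taken, so $v_R=1-p$. Finally, the Receiver can secure $\max\{p,1-p\}$ by ignoring the messages.
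\end{proof}

\subsection{Quadratic Preferences}

Let $\theta$ be uniform on $[0,1]$, let $A=[-b,1+b]$ with $b>0$, and let
\[
u_R(a,\theta)=-(a-\theta)^2,\qquad u_S(a,\theta)=-(a-\theta-b)^2.
\]
The Pareto frontier is traced out by the rules $a=\theta+c$ with $c\in[0,b]$. Its midpoint is $v^\circ=(-b^2/4,-b^2/4)$. With observable strategies, Kivinen and Kuzmics (2025, Proposition 3) find efficient WRP equilibria for every $b$. If lies are never exposed, a small bias rules these out.

\begin{theorem}\label{thm:cs}
Consider the quadratic model with no feedback and $0<b\le1/9$, with or without the device.
\begin{enumerate}
\item[(i)] For every $\delta$, every WRP payoff satisfies
\[
v_S\le v_R\le-\Big(1-\frac{3b}{2}\Big)\frac{b^{3/2}}{3}.
\]
In particular, each player loses at least $5b^2/6$, so $v^\circ$ strictly dominates $v$.
\item[(ii)] Let $J$ be the largest integer with $4J^2b^{3/2}<1$. For all $\delta$ close to $1$ there is a pure WRP equilibrium with
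\[
v_R>-\frac{1}{12J^2}\ge-\Big(1+\frac1J\Big)^2\frac{b^{3/2}}{3}.
\]
On its path, the action in every period is $\min\{\theta,1-\Delta\}+b$, for a fixed $\Delta\in(\sqrt b,1)$.
\end{enumerate}
Hence the infimum of the Receiver's loss, over all discount factors and all WRP equilibria, is $(1+o(1))\,b^{3/2}/3$ as $b\to0$.
\end{theorem}

The proof is in the Appendix. The idea is that the two punishments make conflicting demands. Any information that serves the Sender during the Receiver's punishment would serve a deviating Receiver at least as well. As Kivinen and Kuzmics (2025, Proposition 2) observe, this forces $v_S\le v_R$. The Sender's punishment must therefore leave her no better off than the Receiver.

If lies are exposed, the Receiver can arrange this by taking actions close to his own ideal. If they are not, he must pay her to reveal the state. For actions close to his ideal, this gives her a rent of order $b$, while the conflict along the frontier is only of order $b^2$. It is cheaper to let her have her way in most states and to deny her the highest actions. A cap that binds on an interval of length $\Delta$ gives her $-\Delta^3/3$ and gives him $-\Delta^3/3+b(\Delta^2-b)$. She falls behind once $\Delta$ exceeds $\sqrt b$, and at that point each of them loses $b^{3/2}/3$.

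Neither friction produces this loss alone.

\begin{proposition}\label{prop:both}
Consider the quadratic model with $0<b\le1/9$ and the device. With no feedback, every point of the Pareto frontier is a limit of PPE payoffs as $\delta\to1$. With audits of any positive probability, $v^\circ$ is a limit of WRP payoffs as $\delta\to1$.
\end{proposition}

For comparison, the Receiver's loss in the most informative equilibrium of Crawford and Sobel (1982) is asymptotic to $b/3$, and committing to follow the Sender's wishes would cost him $b^2$. For small biases, the best renegotiation-proof relationship without feedback thus lies strictly between one-shot talk and delegation with commitment.

\subsection{State-independent Sender Preferences}

Now let $\Theta$ and $A$ be finite, and let the Sender's utility $u_S(a)$ depend only on the action. Define
\[
\bar u_R=\max_{a\in A}\E\,u_R(a,\theta),\qquad
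\Phi(c)=\E\max\{u_R(a,\theta):a\in A,\ u_S(a)\le c\},
\]
with $\Phi(c)=-\infty$ if no action qualifies. Thus $\Phi(c)$ is the payoff of an informed Receiver who renounces every action that gives the Sender more than $c$.

\begin{proposition}\label{prop:transparent}
In a finite cheap talk game with state-independent Sender preferences, for any feedback,
\[
\W=\{v\in\F:\ \bar u_R\le v_R\le\Phi(v_S)\}.
\]
\end{proposition}

The proof is in the Appendix. Feedback is irrelevant here because the Sender's gain from a lie can be read off the actions, without knowing the state. The Sender's punishment is always a ban on her favorite actions. A Receiver who can only be sanctioned gains nothing from randomizing, since he must be willing to take the action in his mixture that she likes least.

\section{Discussion}\label{sec:disc}

\subsection{Approximate Renegotiation-Proofness}

To handle unobservable mixtures, Kivinen and Kuzmics (2025, Appendix B) call an equilibrium $\epsilon$-WRP if no continuation payoff exceeds another by more than $\epsilon$ for both players. The next result explains why we have insisted on the exact notion. For finite games it is implicit in Fudenberg and Levine (1994).

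\begin{proposition}\label{prop:eps}
In any repeated game of Section \ref{sec:model} with the device, let $v\in\inte\Q$ and $\epsilon>0$. For all $\delta$ close to $1$, $v$ is the payoff of a PPE whose continuation payoffs all lie within $\epsilon/2$ of $v$.
\end{proposition}

Such an equilibrium is $\epsilon$-WRP. So if $\epsilon$ is fixed before $\delta$ tends to one, the approximate notion excludes no interior point of $\Q$. In the quadratic model it even lets the Receiver approach his first best without feedback.

\subsection{A Third Party}

Suppose that a change in the arrangement between two players also needs the consent of a bystander, who takes no action and has a bounded measurable payoff $g_3(\alpha)$. Let $\F_3$ be the closed convex hull of the triples $(g_1,g_2,g_3)(\alpha)$ over profiles $\alpha$ that belong to some scheme.

\begin{proposition}\label{prop:third}
Suppose that $\F_3$ has nonempty interior, and let $(v_1,v_2)$ be interior to the set $\Q$ of the two-player game. With the device and for all $\delta$ close to $1$, the three-player game has a WRP equilibrium that gives the first two players $(v_1,v_2)$.
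\end{proposition}

In the quadratic model, a treasury with utility $-a^2$ qualifies. The payoff triples of the rules $a=\theta+c$ span a plane, and that of the constant rule $a=1/2$ lies off it. If the treasury has a veto, the Receiver can therefore approach his first best for $b\le1/9$, even with no feedback. Both Theorem \ref{thm:cs} and the impossibility theorem of Kivinen and Kuzmics rely on the Sender and the Receiver being free to renegotiate by themselves.

\section{Conclusion}\label{sec:concl}

We have characterized, up to a boundary, the payoffs that patient players can sustain under public monitoring when they have a public randomization device and can renegotiate between periods. Weak renegotiation-proofness removes interior payoffs only when there are two players, and then through two conditions on the stage game. In cheap talk these conditions can exclude efficiency altogether.

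Several questions remain. Example \ref{ex:partner} shows that games with finitely many signals and no public randomness need a different characterization. We also do not treat renegotiation that takes place between the signal and the draw, equilibria in private strategies, or persistent states.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Say that $d\in\R^n$ \emph{separates} $\lambda$ and $\lambda'$ if $\lambda\cdot d$ and $\lambda'\cdot d$ have strictly opposite signs. The following lemma is where the number of players matters.

\begin{lemma}\label{lem:sep}
Suppose that no balanced vector separates two elements of $\Lambda\subseteq\Sph$. Then either $\Lambda$ has at most one element, or $n=2$ and $\Lambda$ is contained in $C_1$ or in $C_2$.
\end{lemma}

\begin{proof}
Let $n\ge3$ and take distinct $\lambda,\lambda'\in\Sph$. The set $G=\{d:\lambda\cdot d>0>\lambda'\cdot d\}$ is open and contains $\lambda-\lambda'$. We show that it contains a balanced vector. Let $Z$ be the orthogonal complement of $\{\lambda,\lambda'\}$, so that $G+Z=G$. Let $I$ be the set of coordinates that vanish identically on $Z$. Since $\dim Z\ge n-2$, we have $|I|\le2$.

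If $|I|=2$, then $Z$ consists of all vectors that vanish on $I$. Take $d\in G$ with no zero coordinate. Its coordinates outside $I$ can be changed freely, and for $n\ge3$ any two signs can be completed to a balanced pattern.

If $|I|\le1$, choose $\xi\in Z$ with $\xi_i\ne0$ for all $i\notin I$. This is possible because $Z$ is not a finite union of proper subspaces. Choose $d\in G$ with no zero coordinate and with distinct ratios $d_i/\xi_i$, $i\notin I$. For all but finitely many $t\in\R$, the vector $d+t\xi\in G$ has no zero coordinate. For such $t$, let $D(t)$ be the number of its positive coordinates minus the number of its negative ones. At each exceptional $t$ exactly one sign changes, so $D$ jumps by $2$. If $|D(t)|\ge2$ throughout, then $D$ never changes sign, and $|D(t)+D(-t)|\ge4$ for large $t$. But for large $t$ the coordinates outside $I$ cancel in this sum, so $|D(t)+D(-t)|\le2$. Hence $d+t\xi$ is balanced for some $t$.

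Now let $n=2$. Suppose that $\lambda_1\lambda_2>0$ and $\lambda'\ne\lambda$. Choose $d\ne0$ orthogonal to $\lambda$ with $\lambda'\cdot d\le0$. Then $d$ is balanced, and $\lambda'\cdot d=0$ only if $\lambda'=-\lambda$. So for small $t>0$, the vector $d+t\lambda$ is balanced and separates $\lambda$ and $\lambda'$. Thus, if $\Lambda$ has two or more elements, it lies in $C_1\cup C_2$. It cannot meet both cones, since $(1,-1)$ separates their unit vectors.
\end{proof}

Fix $v\in\inte\W$ and $\epsilon>0$.

\medskip\noindent\emph{Step 1: Schemes with slack.} For a scheme $(\alpha,x)$, the function $\lambda\mapsto\sup_y\lambda\cdot x(y)$ is continuous, because $x$ is bounded. So
\[
O(x)=\{\lambda\in\Sph:\ \sup\nolimits_y\lambda\cdot x(y)<0\}
\]
is open in $\Sph$. Call a subset of $\Sph$ \emph{covered} if it lies in $O(x)$ for a single scheme $(\alpha,x)$ with value exactly $v$.

Let $C$ be one of the half-spaces $H_\lambda$ or, if $n=2$, one of $C_1,C_2$. Since $v\in\inte V(C)$, there is a $c\in\inte C$ with $v-c\in V(C)$. Hence some scheme $(\alpha,x')$ with transfers in $C$ has a value $u$ with $v-u\in\inte C$. Put $x=x'+v-u$. The scheme $(\alpha,x)$ has value $v$. For every unit vector $\mu$ in the polar cone of $C$ and every $y$,
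\[
\mu\cdot x(y)\le\mu\cdot(v-u)<0.
\]
The polar of $H_\lambda$ is the ray through $\lambda$, and $C_1$ and $C_2$ are each other's polars. So every singleton is covered, and for $n=2$ so are $\Sph\cap C_1$ and $\Sph\cap C_2$. Therefore every set $\Lambda$ as in Lemma \ref{lem:sep} is covered.

\medskip\noindent\emph{Step 2: Directions.} The balanced vectors form an open set. Let $d_1,d_2,\dots$ be a dense sequence in it. For $s\in\{0,1\}^{\mathbb N}$ put $e_k(s)=(1-2s_k)d_k$ and
\[
\Lambda_N(s)=\{\lambda\in\Sph:\ \lambda\cdot e_k(s)\le0\text{ for }k=1,\dots,N\}.
\]
No $d_k$ separates two elements of $\bigcap_N\Lambda_N(s)$. By density, no balanced vector does. By Step 1, the intersection lies in $O(x)$ for some scheme with value $v$. The sets $\Lambda_N(s)$ are compact and decreasing, so $\Lambda_N(s)\subseteq O(x)$ for some $N$.

For each $N$, the set of sequences $s$ for which $\Lambda_N(s)$ is covered depends only on the first $N$ coordinates, and so is open in the product topology. These sets increase with $N$ and exhaust the compact space $\{0,1\}^{\mathbb N}$. Hence one $N$ works for all $s$. Fix it. From now on a \emph{setting} is an element $s$ of $\{0,1\}^N$.

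For each setting, choose a scheme $(\alpha^s,x^s)$ with value $v$ and $\Lambda_N(s)\subseteq O(x^s)$. There are finitely many settings and each $\Lambda_N(s)$ is compact. So there is an $\eta>0$ with $\lambda\cdot x^s(y)\le-\eta$ for all $s$, all $y$, and all $\lambda\in\Lambda_N(s)$.

Let $K(s)$ be the convex cone generated by $e_1(s),\dots,e_N(s)$. It is closed, and the unit vectors of its polar form $\Lambda_N(s)$. By the bipolar theorem,
\begin{equation}\label{eq:incone}
x^s(y)+\xi\in K(s)\qquad\text{for all $s$ and $y$, whenever }\|\xi\|\le\eta.
\end{equation}
This includes the case in which $\Lambda_N(s)$ is empty, since then $K(s)=\R^n$.

\medskip\noindent\emph{Step 3: Lengths.} Put $\ell_k=\tau^k$, where $\tau>0$ is so small that $\sum_{k\le N}\ell_k\|d_k\|<\min\{\eta,\epsilon\}$ and that all the vectors
\begin{equation}\label{eq:lac}
d_k+\sum_{j=k+1}^N\iota_j\,\tau^{j-k}d_j,\qquad k\le N,\quad\iota_j\in\{-1,0,1\},
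\end{equation}
are balanced. Define
\[
w(s)=v+\sum_{k=1}^Ns_k\ell_kd_k.
\]
Every $w(s)$ is within $\min\{\eta,\epsilon\}$ of $v$, and $w(0)=v$. If $s$ and $s'$ first differ in coordinate $k$, then $w(s)-w(s')$ is $\pm\ell_k$ times a vector of the form \eqref{eq:lac}, so it is balanced. Flipping coordinate $k$ of $s$ changes $w(s)$ by $\ell_ke_k(s)$.

\medskip\noindent\emph{Step 4: Strategies.} By \eqref{eq:incone} we can write
\[
x^s(y)+w(s)-v=\sum_{k=1}^N\gamma_k(s,y)\,e_k(s),\qquad\gamma_k(s,y)\ge0.
\]
The coefficients can be taken bounded and measurable. Indeed, by Carath\'eodory's theorem, $K(s)$ is the union of the finitely many cones generated by linearly independent subfamilies of the $e_k(s)$. On each of these the coefficients are linear functions of the point, and we use the first cone that contains it.

Nothing so far depends on $\delta$. For all $\delta$ above some $\bar\delta<1$, the numbers
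\[
p_k(s,y)=\frac{1-\delta}{\delta}\,\frac{\gamma_k(s,y)}{\ell_k},\qquad k=1,\dots,N,
\]
sum to at most one for all $s$ and $y$. Play starts at the setting $0$. At setting $s$ the players use $\alpha^s$. After the signal $y$, the device selects at most one coordinate to flip, choosing $k$ with probability $p_k(s,y)$. The next setting $s'$ thus satisfies
\[
\E[w(s')\mid s,y]=w(s)+\frac{1-\delta}{\delta}\big(x^s(y)+w(s)-v\big).
\]
If any profile $\alpha$ is played at $s$, it follows that
\[
(1-\delta)g(\alpha)+\delta\,\E\,w(s')=w(s)+(1-\delta)\big(g(\alpha)+\E_\alpha x^s-v\big).
\]
For $\alpha=\alpha^s$ the last bracket vanishes. Hence $w(s)$ is the continuation payoff at $s$. If only player $i$ deviates, the $i$th coordinate of the bracket is at most zero, by \eqref{eq:ic}. Payoffs are bounded and discounted, so by the one-shot deviation principle the strategies form a PPE. Step 3 shows that it is WRP and has the other stated properties. \qed

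\subsection{Proof of Proposition \ref{prop:eps}}

Repeat the preceding proof with $\epsilon/2$ in place of $\epsilon$, with $(d_k)$ dense in all of $\R^n$, and without requiring the vectors \eqref{eq:lac} to be balanced. Any two distinct unit vectors are separated by their difference, and hence by some $d_k$. So in Step 2 the set $\bigcap_N\Lambda_N(s)$ has at most one element. It is covered because $v\in\inte\Q$. The rest is unchanged. \qed

\subsection{Proof of Lemma \ref{lem:talk}}

(i) Let $x_S$ implement $(\sigma,\rho)$, and put $r=\lambda_S/\lambda_R$. Fix a version $\mu(\cdot\mid m)$ of the posterior under $\sigma$, and define
\begin{align*}
\beta(m,a)&=\int\Big(u_R(a,\theta)-r\int x_S(m,a,z)\,\varphi(dz\mid\theta,a)\Big)\mu(d\theta\mid m),\\
h(m,a)&=\int\beta(m,a')\,\rho(da'\mid m)-\beta(m,a).
\end{align*}
Put $x_S'=x_S-h/r$ and $x_R'=-rx_S+h$, so that $\lambda\cdot x'=0$. After every message, $h$ has mean zero under $\rho$, so the Sender's incentives are unchanged. The Receiver's expected total after $(m,a)$ is $\beta(m,a)+h(m,a)$, which does not depend on $a$. Thus $((\sigma,\rho),x')$ is a scheme. Subtracting from $x'$ its mean, which is orthogonal to $\lambda$, shows that $g(\sigma,\rho)\in V(H_\lambda)$. This set is closed and convex, so it contains $\F^*$.

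(ii) The profile in any scheme is implementable. So $v\in V(H_\lambda)$ implies $\lambda\cdot v\le\max_{u\in\F^*}\lambda\cdot u$, and hence $\Q\subseteq\F^*$. Conversely, let $v\in\F^*\cap V(C_S)\cap V(C_R)$. If $\lambda_S\lambda_R\ne0$, then $v\in V(H_\lambda)$ by (i). Otherwise $H_\lambda$ contains $C_S$ or $C_R$, and again $v\in V(H_\lambda)$. So $v\in\Q$.

(iii) Given transfers under full feedback, divide them by the audit probability when an audit occurs and set them to zero otherwise. Given transfers under audits, average them over whether an audit occurs. Both operations preserve expectations conditional on $(\theta,m,a)$, and both keep the transfers in any given closed convex cone. So every set $V(C)$ is the same in the two games. \qed

\subsection{Proof of Theorem \ref{thm:cs}}

\noindent\emph{Part (i).} By Theorem \ref{thm:main}(i), a WRP payoff lies in $V(C_R)\cap V(C_S)$. We derive one linear inequality for each of these sets.

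Consider first a scheme with $x_R\ge0\ge x_S$. Given the message, the action is independent of the state. So the Sender's value is at most $-\E(a-b-\theta)^2\le-\E\Var(\theta\mid m)$. The Receiver can play the posterior mean, so his value is at least $-\E\Var(\theta\mid m)$. Hence
\begin{equation}\label{eq:first}
v_S\le v_R\qquad\text{on }V(C_R).
\end{equation}

Consider next a scheme $((\sigma,\rho),x)$ with $x_S\ge0\ge x_R$ and value $(v_S,v_R)$. Without feedback, $x$ depends only on $(m,a)$. Put
\[
f(m,\theta)=\int\big(x_S(m,a)-(a-\theta-b)^2\big)\,\rho(da\mid m),\qquad U(\theta)=\sup_mf(m,\theta).
\]
The functions $f(m,\cdot)$ are smooth and have a common Lipschitz constant. So $U$ is Lipschitz, and piecewise constant message rules bring the Sender arbitrarily close to $\int_0^1U$. Therefore $v_S=\int_0^1U$, and almost surely the message sent attains the supremum. If $m$ attains it at an interior point $\theta$ where $U$ is differentiable, then $U'(\theta)=\partial f(m,\theta)/\partial\theta$.

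Let $\zeta(\theta)$ and $q(\theta)$ be the first and second moments of $a-\theta-b$ given $\theta$. Almost everywhere,
\[
U'=2\zeta,\qquad q\ge\zeta^2,\qquad U+q=\E[x_S\mid\theta]\ge0.
\]
Since $x_R\le0$, we also have $-v_R\ge\int_0^1(q+2b\zeta+b^2)$.

Put $\kappa=1-2\sqrt b\in[1/3,1)$, and note that $b/\kappa\le1/3<1-\sqrt b$. Define the multiplier
\[
\nu(\theta)=\begin{cases}0&\text{if }\theta<b/\kappa,\\ \kappa&\text{if }b/\kappa\le\theta\le1-\sqrt b,\\ 1-\sqrt b&\text{if }\theta>1-\sqrt b,\end{cases}
\]
and let $\Gamma(\theta)=\int_0^\theta(\kappa-\nu)$. The function $\Gamma$ rises linearly from $0$ to $b$ on the first interval, equals $b$ on the second, and falls linearly to $\Gamma(1)=0$ on the third. Integration by parts gives $\int_0^1(\kappa-\nu)U=-2\int_0^1\Gamma\zeta$. Using $\nu(U+q)\ge0$, then $q\ge\zeta^2$, and then minimizing over $\zeta$ pointwise, we obtain
\begin{align*}
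\kappa v_S-v_R&\ge b^2+\int_0^1\big(q+2b\zeta+\kappa U\big)\\
&\ge b^2+\int_0^1\big((1-\nu)q+2b\zeta+(\kappa-\nu)U\big)\\
&\ge b^2+\int_0^1\big((1-\nu)\zeta^2+2(b-\Gamma)\zeta\big)\\
&\ge b^2-\int_0^1\frac{(b-\Gamma)^2}{1-\nu}\ =\ b^2-\frac{b^3}{3\kappa}-\frac{b^2}{3}.
\end{align*}
Since $3\kappa\ge1$, it follows that
\begin{equation}\label{eq:second}
\kappa v_S-v_R\ge\tfrac23b^2-b^3\qquad\text{on }V(C_S).
\end{equation}
For a WRP payoff, \eqref{eq:first} and \eqref{eq:second} give $-2\sqrt b\,v_R\ge\frac23b^2-b^3$, which is the stated bound. The loss is at least $5b^2/6$ because $1-3b/2\ge5/6$ and $b^{3/2}\ge3b^2$.

\medskip\noindent\emph{Part (ii).} We have $J\ge2$. Put $L=1/(12J^2)$. The definition of $J$ gives
\[
\frac{b^{3/2}}{3}<L\le\Big(1+\frac1J\Big)^2\frac{b^{3/2}}{3}.
\]
So $(3L)^{1/3}\in(\sqrt b,1)$, and for $\Delta$ slightly larger than $(3L)^{1/3}$,
\begin{equation}\label{eq:straddle}
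v_S:=-\frac{\Delta^3}{3}\ <\ -L\ <\ -\frac{\Delta^3}{3}+b(\Delta^2-b)=:v_R.
\end{equation}

We use two stage profiles. In the \emph{cap profile}, the Sender reports $\theta$ and the Receiver plays $\min\{m,1-\Delta\}+b$. Its payoff is $v=(v_S,v_R)$. In the \emph{grid profile}, $[0,1]$ is divided into $J$ equal cells and the Sender reports the midpoint of the cell containing $\theta$. The Receiver plays $b$ plus the midpoint of the cell containing $m$. Its payoff is $P=(-L,-L-b^2)$. In both profiles the Sender obtains her favorite among the actions that she can induce. In the grid profile the Receiver can gain exactly $b^2$ by deviating, whichever cell is reported.

The equilibrium has phases $j=0,1,\dots,T$ and starts in phase $0$. The cap profile is played in phase $0$ and the grid profile in all other phases. If the Receiver takes the action prescribed for the message sent, the next phase is $\max\{j-1,0\}$. Otherwise it is $T$. The continuation payoff in phase $j$ is
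\[
w^j=(1-\delta^j)P+\delta^jv.
\]
By \eqref{eq:straddle}, $P_S>v_S$ and $P_R<v_R$, so no two of these payoffs are Pareto ranked.

The Sender plays a stage best response and her message does not affect the next phase, so she has no profitable deviation. For the Receiver, put $D=v_R-P_R$, which exceeds $b^2$ by \eqref{eq:straddle}. Choose $T=T(\delta)$ so that $\delta^T$ converges to a number in $(b^2/D,1)$ as $\delta\to1$. In a phase $j\ge1$, a deviation gains at most $(1-\delta)b^2$ and costs
\[
\delta\big(w_R^{j-1}-w_R^T\big)=\delta(\delta^{j-1}-\delta^T)D\ge(1-\delta)\delta^TD.
\]
For $\delta$ close to $1$ the cost is larger. In phase $0$, the gain is of order $1-\delta$, while the cost $\delta(1-\delta^T)D$ has a positive limit. The strategies therefore form a WRP equilibrium, and they do not use the device. \qed

\subsection{Proof of Proposition \ref{prop:both}}

Truthful reporting against the rule $a=m+c$ is implemented by $x_S=-2(b-c)m$, because the Sender's total is then $-(m-\theta)^2$ plus terms that do not involve $m$. So for any feedback, $\F^*$ contains the Pareto frontier, and hence has nonempty interior. Any pure strategy of the Receiver can be enforced by a large sanction for other actions, which is never incurred.

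Suppose that there is no feedback. The schemes with $c=b$ and $c=0$ show that $V(H_\lambda)$ contains $\{v_S\le0\}$ for $\lambda=(1,0)$ and $\{v_R\le0\}$ for $\lambda=(0,1)$. The babbling equilibrium, with $x=0$, deals with the two opposite directions. Together with Lemma \ref{lem:talk}(i), this gives
\[
\Q\supseteq\{v\in\F^*:\ v_S\ge-1/12-b^2,\ v_R\ge-1/12\}.
\]
Both inequalities are strict on the frontier. So every point of the frontier is a limit of interior points of $\Q$, and Proposition \ref{prop:eps} proves the first claim.

For the second claim, we may assume full feedback by Lemma \ref{lem:talk}(iii). We use the two punishment profiles of Kivinen and Kuzmics (2025, Proposition 3) and attach transfers to them.

To punish the Sender, let her be truthful and let the Receiver play $\min\{m,1-\Delta\}$, enforced by sanctions. When $m=\theta$, reward her with the amount that her best lie would have gained in that state. This scheme has transfers in $C_S$ and value
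\[
\Big(-\int_0^1\max\{\theta+b-1+\Delta,0\}^2\,d\theta,\ \ -\frac{\Delta^3}{3}\Big).
\]
Both coordinates are continuous in $\Delta$, and the first is strictly smaller than the second. If $\Delta^3/3$ is slightly below $b^2/4$, they lie on opposite sides of $-b^2/4$. Thus $v^\circ\in\inte V(C_S)$.

To punish the Receiver, let the Sender report $\Delta/2$ when $\theta\le\Delta$ and $\theta$ otherwise, with a large sanction for any other message. Let the Receiver play $m+b$, with a reward of $b^2$ for doing so. This scheme has transfers in $C_R$ and value $(-\Delta^3/12,-\Delta^3/12)$. Varying $\Delta$ in $[0,1]$ shows that $V(C_R)$ contains every $v$ near $v^\circ$ with $v_S\le v_R$.

Finally, $\F^*$ contains the triangle with vertices $v^\circ$, $(-b^2,0)$, and $(0,-b^2)$. By Lemma \ref{lem:talk}(ii), the interior points of this triangle that are near $v^\circ$ and satisfy $v_S<v_R$ are interior to $\W$. Theorem \ref{thm:main}(ii) applies to them. \qed

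\subsection{Proof of Proposition \ref{prop:transparent}}

The transfer $x_S=-u_S(a)$ makes the Sender indifferent among all messages, so $\F^*=\F$. By Lemma \ref{lem:talk}(ii), it remains to examine $V(C_R)$ and $V(C_S)$.

If $x_R\ge0$, the Receiver's value is at least $\bar u_R$. Conversely, let the Sender use a constant message, and let the Receiver always take an action $\hat a$ that maximizes $u_S$. Put $x_S=0$, and reward the Receiver with $\bar u_R-\E u_R(\hat a,\theta)$ for taking $\hat a$. This scheme has transfers in $C_R$ and value $(u_S(\hat a),\bar u_R)$. Hence $\F\cap V(C_R)=\{v\in\F:v_R\ge\bar u_R\}$.

Now take a scheme with $x_S\ge0\ge x_R$ and value $v$. For each message $m$, let $a_m$ minimize $u_S$ on the support of $\rho(m)$, and put $c=\max_mu_S(a_m)$. The Sender can send any fixed message, so $v_S\ge c$. The pure strategy $m\mapsto a_m$ selects from the supports of a best response, so it is also a best response. Its stage payoff is at most $\Phi(c)$, and $x_R\le0$. Therefore $v_R\le\Phi(c)\le\Phi(v_S)$. Since $\Phi$ is nondecreasing and right-continuous, the set $\{v:v_R\le\Phi(v_S)\}$ is closed. It thus contains $V(C_S)$.

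Conversely, fix $c\ge\min_au_S(a)$. Let the Sender be truthful. Let the Receiver take the best action for the reported state among those with $u_S(a)\le c$, with a large sanction for any other action. The reward $x_S=\max\{c-u_S(a),0\}$ makes the Sender indifferent. This scheme has transfers in $C_S$ and value $(c,\Phi(c))$. Hence $V(C_S)=\{v:v_R\le\Phi(v_S)\}$. \qed

\subsection{Proof of Proposition \ref{prop:third}}

Let $\Q_3$ be the set $\Q$ of the three-player game. The bystander's transfer is unconstrained by \eqref{eq:ic}. If $\lambda_3\ne0$, we can therefore extend any two-player scheme by choosing $x_3$ so that $\lambda\cdot x=0$, and then subtract the mean of $x$. This shows that $\F_3\subseteq V(H_\lambda)$. If $\lambda_3=0$, then $V(H_\lambda)$ is the product of its two-player counterpart with $\R$. Hence $\Q_3\supseteq\F_3\cap(\Q\times\R)$.

As in the proof of Lemma \ref{lem:talk}(ii), $\Q$ lies in the projection of $\F_3$ on the first two coordinates. For a convex set with nonempty interior, the interior of the projection is the projection of the interior. So $(v_1,v_2,v_3)\in\inte\F_3$ for some $v_3$. This point is interior to $\Q_3$, and Theorem \ref{thm:main}(ii) applies. \qed

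\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Abreu, D., D. Pearce, and E. Stacchetti. 1990. ``Toward a Theory of Discounted Repeated Games with Imperfect Monitoring.'' \emph{Econometrica} 58.
\item Abreu, D., D. Pearce, and E. Stacchetti. 1993. ``Renegotiation and Symmetry in Repeated Games.'' \emph{Journal of Economic Theory} 60.
\item Amador, M., and K. Bagwell. 2013. ``The Theory of Optimal Delegation with an Application to Tariff Caps.'' \emph{Econometrica} 81.
\item Aramend\'ia, M., C. Larrea, and L. Ruiz. 2005. ``Renegotiation in the Repeated Cournot Model.'' \emph{Games and Economic Behavior} 52.
\item Austen-Smith, D., and J. Banks. 2000. ``Cheap Talk and Burned Money.'' \emph{Journal of Economic Theory} 91.
\item Baliga, S., and R. Evans. 2000. ``Renegotiation in Repeated Games with Side-Payments.'' \emph{Games and Economic Behavior} 33.
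\item Bernheim, B. D., and D. Ray. 1989. ``Collective Dynamic Consistency in Repeated Games.'' \emph{Games and Economic Behavior} 1.
\item Chen, K.-P. 1995. ``On Renegotiation-Proof Equilibrium under Imperfect Monitoring.'' \emph{Journal of Economic Theory} 65.
\item Crawford, V., and J. Sobel. 1982. ``Strategic Information Transmission.'' \emph{Econometrica} 50.
\item Dvoretzky, A., A. Wald, and J. Wolfowitz. 1951. ``Relations among Certain Ranges of Vector Measures.'' \emph{Pacific Journal of Mathematics} 1.
\item Evans, R., and E. Maskin. 1989. ``Efficient Renegotiation-Proof Equilibria in Repeated Games.'' \emph{Games and Economic Behavior} 1.
\item Farrell, J. 2000. ``Renegotiation in Repeated Oligopoly Interaction.'' In \emph{Incentives, Organization, and Public Economics}, ed. P. Hammond and G. Myles. Oxford University Press.
\item Farrell, J., and E. Maskin. 1989. ``Renegotiation in Repeated Games.'' \emph{Games and Economic Behavior} 1.
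\item Fudenberg, D., and D. Levine. 1994. ``Efficiency and Observability with Long-Run and Short-Run Players.'' \emph{Journal of Economic Theory} 62.
\item Fudenberg, D., D. Levine, and E. Maskin. 1994. ``The Folk Theorem with Imperfect Public Information.'' \emph{Econometrica} 62.
\item Fudenberg, D., and E. Maskin. 1986. ``The Folk Theorem in Repeated Games with Discounting or with Incomplete Information.'' \emph{Econometrica} 54.
\item Goldl\"ucke, S., and S. Kranz. 2013. ``Renegotiation-Proof Relational Contracts.'' \emph{Games and Economic Behavior} 80.
\item G\"unther, M., C. Kuzmics, and A. Salomon. 2019. ``A Note on `Renegotiation in Repeated Games'.'' \emph{Games and Economic Behavior} 114.
\item Holmstr\"om, B. 1984. ``On the Theory of Delegation.'' In \emph{Bayesian Models in Economic Theory}, ed. M. Boyer and R. Kihlstrom. North-Holland.
\item Jain, A. 2026. ``Dynamic Cheap Talk without Feedback.'' arXiv:2604.26443.
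\item Kivinen, S., and C. Kuzmics. 2025. ``Renegotiation-Proof Cheap Talk.'' arXiv:2502.08296.
\item Krishna, V., and J. Morgan. 2008. ``Contracting for Information under Imperfect Commitment.'' \emph{RAND Journal of Economics} 39.
\item Kuvalekar, A., E. Lipnowski, and J. Ramos. 2022. ``Goodwill in Communication.'' \emph{Journal of Economic Theory} 203.
\item Margaria, C., and A. Smolin. 2018. ``Dynamic Communication with Biased Senders.'' \emph{Games and Economic Behavior} 110.
\item Meng, D. 2021. ``On the Value of Repetition for Communication Games.'' \emph{Games and Economic Behavior} 127.
\item Pearce, D. 1987. ``Renegotiation-Proof Equilibria: Collective Rationality and Intertemporal Cooperation.'' Cowles Foundation Discussion Paper 855.
\item Renault, J., E. Solan, and N. Vieille. 2013. ``Dynamic Sender--Receiver Games.'' \emph{Journal of Economic Theory} 148.
\item van Damme, E. 1989. ``Renegotiation-Proof Equilibria in Repeated Prisoners' Dilemma.'' \emph{Journal of Economic Theory} 47.
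\end{list}

\end{document}
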